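\documentclass[natbib]{svjour3}
\smartqed
\usepackage{amsmath, amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}{{\bf 1}}

\begin{document}

\title{The interval distribution determines the spectrum of a Gaussian drive: monotone Poisson neurons and the inverse of Rice's problem for smooth processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The interval distribution determines the spectrum of a Gaussian drive}
\institute{}
\maketitle

\begin{abstract}
An inter-spike interval (ISI) histogram discards the order of the intervals, and in the quasi-static approximation it keeps no trace of the time course of the stimulus. We show that for stationary Gaussian inputs the exact ISI distribution, together with the firing rate, can determine the whole law of the spike train. We first consider linear-nonlinear Poisson neurons with a known activation curve that is non-decreasing, non-constant, and either bounded or of at most exponentially growing slope. The distribution of the intervals shorter than $T$ then determines the correlation function of the filtered stimulus up to lag $T$. For bounded curves we also prove a Lipschitz stability estimate. The same uniqueness holds for a noiseless neuron that fires at every crossing of a known level, whenever the fourth spectral moment is finite. For such processes, this settles uniqueness in the inverse of Rice's problem: the rate and the distribution of the intervals between zeros determine the normalized spectrum. For neurons that fire only at upward crossings, we assume a finite sixth moment and more than three points in the spectrum. Uniqueness then holds given either the fourth moment or the ISI statistics at a second level of different magnitude.
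\end{abstract}

\section{Introduction}

The ISI histogram is among the simplest summaries of a spike train. It requires no record of the stimulus, and it does not change when the intervals are shuffled. It fully describes a renewal process. A neuron driven by a correlated signal, however, produces dependent intervals, so the histogram would seem to miss much of the temporal structure of the input. \citet{urdapilleta2009} made this intuition precise for Poisson neurons with slow inputs. In their quasi-static approximation the ISI density is a mixture of exponentials, with weights set by the distribution of stimulus amplitudes. Band-limited noise and Ornstein-Uhlenbeck noise of equal variance then become indistinguishable. They asked what happens for stimuli that are not slow. Here we work with Gaussian stimuli of arbitrary speed, and we show that in several standard neuron models the exact ISI distribution determines the spectrum of the filtered stimulus.

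For a noiseless threshold neuron \citep{jung1994,tchumatchenko2010}, the question is the inverse of a classical one. \citet{rice1945} asked for the distribution of the interval between successive zeros of a Gaussian process with a given spectrum. No general closed form is known. There are series expansions \citep{longuet1962}, comparison inequalities \citep{slepian1962}, and exact integral formulas suited to numerical work \citep{lindgren2020}. Recent results describe the largest and smallest gaps \citep{feng2026a,feng2026b} and the variance of the number of crossings \citep{rawat2026}. These studies go from the spectrum to the spike train.

In the opposite direction, the spectrum can be recovered from the autocorrelation of the clipped signal \citep{vanvleck1966} or of a Poisson spike train \citep{moller1998}. These statistics depend on the order of the intervals. The independent interval approximation gives an invertible relation between the spectrum and the distribution of a single interval \citep{mcfadden1958,bray2013}, but its premise is false for Gaussian processes \citep[see][]{lindgren2020}. Slepian's inequality, in strict form, separates two correlation functions whose difference keeps one sign just after the lag where they first part, as happens for analytic functions. It says nothing when the difference oscillates there. It also does not apply to intervals between upward crossings, which are the ISIs of the usual threshold neuron and the wave periods of oceanography. We know of no earlier general uniqueness theorem for either of these problems.

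We prove uniqueness for Poisson neurons with a known monotone activation curve, under a growth condition on the curve (Theorem~\ref{th1}), and for the intervals between all crossings of a known level, when the fourth spectral moment is finite (Theorem~\ref{th2}). For upward crossings of a non-degenerate process with finite sixth moment, one additional number suffices (Theorem~\ref{th3}). Our starting point is the Gaussian interpolation identity of \citet{plackett1954} and \citet{price1958}. Its use for level-set events, where it becomes a sum over pairs of tangencies and end points, follows \citet{piterbarg1996} and \citet{beliaev2020}. We read the identity as a Volterra equation for the difference between two correlation functions, and we show that the term contributed by the two ends of a silent window cannot be cancelled by the others. For threshold neurons the equation is singular at zero lag, and most of the work lies there.

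\section{The inter-spike interval distribution}

A stationary Gaussian stimulus $s(t)$ of zero mean, filtered by a receptive field $h_1$, produces the drive
\begin{equation}
h_0+\int h_1(t-t')\,s(t')\,\dd t' = m+\sigma X(t), \qquad \sigma>0 .
\end{equation}
The process $X$ is stationary and Gaussian, with zero mean and unit variance. We assume that its correlation function $C$ is continuous, and we introduce its symmetric spectral measure $\mu$ and its spectral moments,
\begin{equation}
C(t)=\E[X(0)X(t)]=\int\cos(\omega t)\,\mu(\dd\omega),\qquad \lambda_k=\int\omega^k\mu(\dd\omega).
\end{equation}
A {\em Poisson neuron} fires with rate $g[m+\sigma X(t)]$, where $g\ge0$ is the activation curve. An {\em ON-OFF threshold neuron} fires whenever $X$ crosses a level $u$. An {\em ON threshold neuron} fires only at upward crossings. The level $u$ is thus measured from the mean of the drive, in units of its standard deviation.

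Let $\nu$ be the firing rate, $F$ the cumulative distribution of the interval that follows a typical spike, and $v(\tau)$ the probability that $[0,\tau]$ contains no spike. The Palm-Khinchin relation \citep{daley2003} reads
\begin{equation}
\label{palm}
v(\tau)=1-\nu\int_0^\tau[1-F(t)]\,\dd t .
\end{equation}
For $0<T\le\infty$, we say that two drives have {\em the same ISI statistics up to $T$} if they give the same $\nu$, and the same $F$ on $[0,T)$. Equivalently, they give the same $v$ on that range. If $\mu$ has no atoms, the drive is ergodic and $1/\nu$ is the mean of $F$. For such drives and $T=\infty$, the condition is simply that the ISI distributions coincide.

We label the two drives by $0$ and $1$, and we write $\Delta$ for the difference between their statistics, as in $\Delta C=C_1-C_0$. The first lag at which they part is
\begin{equation}
\tau_*=\sup\{\tau\ge0:\ \Delta C=0 \text{ on } [0,\tau]\}.
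\end{equation}
Our aim is to prove that $\tau_*\ge T$. For $0\le\theta\le1$, let $\E_\theta$ refer to the Gaussian process with correlation function $C_\theta=(1-\theta)C_0+\theta C_1$. If $\Phi$ is a smooth function of the samples $X(t_0),\dots,X(t_n)$, with derivatives of polynomial growth, then \citep{price1958}
\begin{equation}
\label{price}
\E_1\Phi-\E_0\Phi=\sum_{i<j}\Delta C(t_j-t_i)\int_0^1\E_\theta[\partial_i\partial_j\Phi]\,\dd\theta .
\end{equation}
There are no diagonal terms, since $\Delta C(0)=0$. We always use the grid $t_i=i\epsilon$ with $\epsilon=\tau/n$. The letter $K$ denotes constants that may change from line to line.

\section{Application to linear-nonlinear Poisson neurons}

Write $r(t)=G[X(t)]$ for the rate, where $G(z)=g(m+\sigma z)$, and put $\Lambda=\int_0^\tau r(t)\,\dd t$. Then $v(\tau)=\E\,{\rm e}^{-\Lambda}$. Differentiating twice, with a shift of the time origin between the two steps, gives the ISI density $f$:
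\begin{equation}
\label{isi}
\nu f(\tau)=v''(\tau)=\E\big[r(0)\,r(\tau)\,{\rm e}^{-\Lambda}\big].
\end{equation}
We compare it with the autocorrelogram $R(\tau)=\E[r(0)r(\tau)]$, which counts all pairs of spikes.

\begin{theorem}
\label{th1}
Let $g\ge0$ be non-decreasing and non-constant. Assume that $g$ is bounded, or that it is locally Lipschitz with $g'(x)\le K{\rm e}^{K|x|}$. If two Gaussian drives give the Poisson neuron the same ISI statistics up to $T$, then $G_0=G_1$ almost everywhere, and $C_0=C_1$ up to lag $T$. Unless $g$ is a single step, also $m_0=m_1$ and $\sigma_0=\sigma_1$.

Moreover, if $g\le M$ and $T<\infty$, any two drives with the same $m$ and $\sigma$ satisfy
\begin{equation}
\label{stab}
\exp\!\big[-y-(2y+y^2){\rm e}^{y}\big]\,\max_{[0,T]}|\Delta R|\ \le\ \nu\max_{[0,T]}|\Delta f|\ \le\ (1+y)^2\max_{[0,T]}|\Delta R| ,
\end{equation}
where $y=MT$.
\end{theorem}

The theorem requires no smoothness of the drive and no decay of its correlations. The next two subsections contain the proof.

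\subsection{The mean and the variance of the drive}

The variables $X(t)$ share one distribution and are continuous in probability. Hence any function of $X(t)$ with finite moments is continuous in $t$ in every $L^p$, $p<\infty$. In particular, $f$ is continuous, and the data determine $\nu=\E\,G(Z)$ and $\nu f(0)=\E\,G(Z)^2$, with $Z$ standard normal.

If $\sigma_0=\sigma_1$, the functions $G_0$ and $G_1$ are ordered and have equal means, so they agree almost everywhere. Suppose instead that $\sigma_1>\sigma_0$. Let $z_*$ solve $m_0+\sigma_0z_*=m_1+\sigma_1z_*$, and put $r_*=G_0(z_*)$. We have $G_1\ge G_0\ge r_*$ to the right of $z_*$, and $G_1\le G_0\le r_*$ to the left. Thus $(G_1-r_*)^2\ge(G_0-r_*)^2$. Both sides have the same Gaussian mean, so again $G_0=G_1$ almost everywhere. We call this common function $G$.

If $(m_0,\sigma_0)\ne(m_1,\sigma_1)$, the right-continuous version of $g$ is therefore invariant under an increasing affine map other than the identity. Iterating the map and its inverse shows that $g$ is constant on each side of the fixed point, or constant everywhere if there is none. Hence $g$ is a single step.

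\subsection{The correlation function of the drive}

Suppose first that $G$ is smooth, with bounded derivatives. Put $\gamma(t)=G'[X(t)]\ge0$ and $\bar\E=\int_0^1\dd\theta\,\E_\theta$. We apply Eq.~(\ref{price}) to $\Phi=r(0)r(\tau)\exp[-\epsilon\sum_{0<i<n}r(t_i)]$ and let $n\to\infty$. The Riemann sums converge by the $L^p$ continuity noted above, and we obtain
\begin{equation}
\label{volterra}
\nu\,\Delta f(\tau)=k_0(\tau)\,\Delta C(\tau)+\int_0^\tau\big[k_2(\tau,t)-2k_1(\tau,t)\big]\,\Delta C(t)\,\dd t ,
\end{equation}
where
\begin{align*}
k_0(\tau)&=\bar\E\big[\gamma(0)\gamma(\tau)\,{\rm e}^{-\Lambda}\big],\\
k_1(\tau,t)&=\bar\E\big[\gamma(0)\gamma(t)\,r(\tau)\,{\rm e}^{-\Lambda}\big],\\
k_2(\tau,t)&=\int_0^{\tau-t}\bar\E\big[\gamma(x)\gamma(x+t)\,r(0)r(\tau)\,{\rm e}^{-\Lambda}\big]\,\dd x .
\end{align*}
The pairs $(0,j)$ and $(i,n)$ contribute equally, by time reversal. Equation~(\ref{price}) also gives
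\begin{equation}
\label{dR}
\Delta R(t)=\bar\E[\gamma(0)\gamma(t)]\,\Delta C(t).
\end{equation}

\medskip\noindent{\bf Bounded curves.} Let $G\le M$. Since $\gamma\ge0$, we may compare each kernel with the factor in Eq.~(\ref{dR}). Setting $I(\tau)=(2M+M^2\tau)\int_0^\tau|\Delta R|\,\dd t$, we find
\begin{equation}
\label{two}
{\rm e}^{-M\tau}|\Delta R(\tau)|-I(\tau)\ \le\ \nu|\Delta f(\tau)|\ \le\ |\Delta R(\tau)|+I(\tau).
\end{equation}
No derivative of $G$ appears here. By mollification and bounded convergence, Eq.~(\ref{two}) holds for every non-decreasing $G$ with values in $[0,M]$. Its right half gives the upper bound in Eq.~(\ref{stab}), and Gronwall's inequality applied to its left half gives the lower bound.

In particular, $\Delta f=0$ on a range $[0,T]$ implies $\Delta R=0$ on that range. Now $R=\phi(C)$, where $\phi(\rho)$ is the mean of $G(Z)G(Z')$ for standard normal variables with correlation $\rho$. This function is continuous on $[-1,1]$. For $|\rho|<1$ it has derivative $\iint p_\rho(z,z')\,\dd G(z)\,\dd G(z')>0$, where $p_\rho$ is the bivariate normal density. Hence $\phi$ is injective, and $\Delta C=0$ up to lag $T$.

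\medskip\noindent{\bf Locally Lipschitz curves.} Under the exponential bound, $G$ and $G'$ can be approximated simultaneously in every Gaussian $L^p$ by smooth non-negative functions with bounded derivatives. Equation~(\ref{volterra}) therefore remains valid. The function $k_0$ is continuous, and $k_1$ and $k_2$ are bounded on bounded sets. Suppose that $\tau_*<T$. If $C_0(\tau_*)=-1$, both drives satisfy $X(t+\tau_*)=-X(t)$. Then $\Delta C$ vanishes everywhere, a contradiction. Otherwise $X(0)$ and $X(\tau_*)$ either coincide or have a positive joint density, so $k_0(\tau_*)>0$. For $\tau$ slightly larger than $\tau_*$, Eq.~(\ref{volterra}) then gives $|\Delta C(\tau)|\le K\int_{\tau_*}^\tau|\Delta C|\,\dd t$. By Gronwall's inequality, $\Delta C$ vanishes beyond $\tau_*$. This contradiction completes the proof of Theorem~\ref{th1}. \qed

\section{Application to threshold neurons}

The constants in Eq.~(\ref{stab}) deteriorate as $M\to\infty$, so noiseless neurons need a separate treatment. In this section both drives have $\lambda_2>0$ and $\lambda_4<\infty$. Their paths are then continuously differentiable, with absolutely continuous derivative, and almost surely they are never tangent to the level $u$. The rate of upward crossings is
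\begin{equation}
\label{rice}
\frac{\sqrt{\lambda_2}}{2\pi}\,{\rm e}^{-u^2/2},
\end{equation}
and the rate of all crossings is twice as large \citep{cramer1967,azais2009}.

\begin{theorem}
\label{th2}
Let two drives have $\lambda_2>0$ and $\lambda_4<\infty$, and let $u$ be any level. If they give the ON-OFF neuron the same ISI statistics up to $T$, then $C_0=C_1$ up to lag $T$. The same conclusion holds if they have the same persistence probabilities ${\rm P}(X>u \text{ on } [0,\tau])$ for all $\tau<T$.
\end{theorem}

\begin{theorem}
\label{th3}
Let two drives have $\lambda_6<\infty$, and let the support of each spectral measure contain more than three points. Suppose that they give the ON neuron with level $u$ the same ISI statistics up to $T$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] they have the same $\lambda_4$;
\item[(b)] they give an ON neuron with level $u'$, where $|u'|\ne|u|$, the same ISI statistics up to some $T'>0$.
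\end{enumerate}
Then $C_0=C_1$ up to lag $T$.
\end{theorem}

The support condition only excludes the sum of a constant and one sinusoid. Given $\lambda_2$, knowing $\lambda_4$ amounts to knowing the rate of local maxima of the drive.

In the persistence version of Theorem~\ref{th2} we let $v$ denote the persistence probability. It satisfies Eq.~(\ref{palm}) with the leading $1$ replaced by ${\rm P}(X(0)>u)$, with $\nu$ given by Eq.~(\ref{rice}), and with $F$ the distribution of the durations of the excursions above $u$. In all cases, therefore, the two drives have the same $\lambda_2$.

We prove the two theorems together. Section~\ref{sec:grid} derives a common inequality. Section~\ref{sec:large} excludes $0<\tau_*<T$. Sections~\ref{sec:onoff} and \ref{sec:on} exclude $\tau_*=0$, and Section~\ref{sec:two} shows that (b) implies (a). Four standard facts, labeled A1--A4, are collected in the Appendix.

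\subsection{The sampled drive}
\label{sec:grid}

For a non-degenerate Gaussian vector $V$ with density $p_V$, we write
\[
\langle Z\mid V=a\rangle=p_V(a)\,\E_\theta[Z\mid V=a],
\]
leaving the dependence on $\theta$ implicit. Square brackets $X[x_0,\dots,x_k]$ denote divided differences, with repeated nodes allowed.

Let $e_i$ be the sign of $X(t_i)-u$. Let $\Psi_+$ and $\Psi_-$ be the indicators that all the signs are positive, or all negative. Let $\Psi_\uparrow$ be the indicator that no pair $(e_i,e_{i+1})$ equals $(-,+)$. We take $\Psi=\Psi_+$ for persistence, $\Psi=\Psi_++\Psi_-$ for the ON-OFF neuron, and $\Psi=\Psi_\uparrow$ for the ON neuron. Since there are no tangencies, $\E\Psi\to v(\tau)$ as $n\to\infty$, for each drive.

Let $\nabla_i\Psi$ be the value of $\Psi$ at $e_i=+$ minus its value at $e_i=-$. If any three samples are non-degenerate for $0<\theta<1$, the interpolation identity takes the form (A4)
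\begin{equation}
\label{plackett}
\E_1\Psi-\E_0\Psi=\sum_{i<j}\Delta C(t_j-t_i)\int_0^1H_{ij}\,\dd\theta,\qquad
H_{ij}=\langle\nabla_i\nabla_j\Psi\mid X(t_i)=X(t_j)=u\rangle .
\end{equation}
The coefficients have two simple properties.

First, for $0<j<n$, the difference $\nabla_j\Psi$ vanishes unless $e_{j-1}=e_{j+1}$. Indeed, when the two neighbors have opposite signs, changing $e_j$ only displaces a crossing.

Second, $\nabla_0\nabla_n\Psi$ has a fixed sign. For $\Psi_\pm$ it is the indicator that all interior signs equal $\pm$. For $\Psi_\uparrow$ it is minus the indicator that the interior signs read $+\cdots+-\cdots-$, with both signs present.

Put $\bar H_{ij}=\int_0^1|H_{ij}|\,\dd\theta$. For $\tau<T$ we have $\Delta v(\tau)=0$, so Eq.~(\ref{plackett}) yields
\begin{equation}
\label{basic}
|\Delta C(\tau)|\,\liminf_{n\to\infty}\bar H_{0n}\ \le\ \limsup_{n\to\infty}\ {\sum_{i<j}}'\,|\Delta C(t_j-t_i)|\,\bar H_{ij}.
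\end{equation}
The prime excludes the pair $(0,n)$. In each case we shall find a $\tau$ that violates this inequality.

\subsection{The ISI distribution for intermediate and large $\tau$}
\label{sec:large}

Suppose that $0<\tau_*<T$. This assumption itself supplies the non-degeneracy that we need.

\medskip\noindent{\bf Non-degeneracy.} We claim that no non-zero distribution $\alpha$, supported in an interval of length $\ell<2\tau_*$, can satisfy $\alpha(X)=0$ almost surely for both drives. If it did, taking covariances with $X(t)$ would give $\alpha*\Delta C=0$. Translate $\alpha$ so that its support lies in $[0,\ell]$. Split $\Delta C=D_++D_-$, with supports in $[\tau_*,\infty)$ and $(-\infty,-\tau_*]$. The convolutions $\alpha*D_+$ and $\alpha*D_-$ have disjoint supports, so $\alpha*D_+=0$. The theorem of \citet{titchmarsh1926} states that two non-zero locally integrable functions supported in a right half-line have a non-zero convolution. Applied to $D_+$ and a mollification of $\alpha$, it gives $D_+=0$. This is impossible, since $\tau_*$ is finite.

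The claim has two consequences. A linear combination of samples with zero variance at some $0<\theta<1$ has zero variance for both drives. Hence Eq.~(\ref{basic}) applies whenever $\tau<\min(T,2\tau_*)$. Also, the law of $X$ on $[0,\tau_*]$ does not depend on $\theta$, and no non-zero continuous linear functional on $C^1[0,\tau_*]$ vanishes almost surely under it. The support of a centered Gaussian measure is a closed subspace, so this law has full support in $C^1[0,\tau_*]$. In particular, the vector
\begin{equation}
\label{four}
\big(X(0),\,X'(0),\,X(\tau_*),\,X'(\tau_*)\big)
\end{equation}
is non-degenerate.

By the definition of $\tau_*$, there are arbitrarily small $\delta>0$ such that, with $\tau=\tau_*+\delta$, we have $|\Delta C(\tau)|=\max_{[0,\tau]}|\Delta C|>0$. For these values, Eq.~(\ref{basic}) implies
\begin{equation}
\label{basic1}
\liminf_{n}\bar H_{0n}\ \le\ \limsup_{n}\ {\sum_{t_j-t_i>\tau_*}}'\,\bar H_{ij}.
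\end{equation}

\medskip\noindent{\bf The two ends.} Consider the space of functions $y\in C^1[0,1]$ with $y(0)=y(1)=0$. Let $\mathcal O$ consist of those with $y'(0)>0$, with only simple zeros in $[0,1]$, and with no interior zero (Theorem~\ref{th2}) or exactly one (Theorem~\ref{th3}). This set is open and non-empty. If $x\mapsto X(\tau x)-u$ belongs to $\mathcal O$, then $|\nabla_0\nabla_n\Psi|=1$ for all large $n$.

Condition this rescaled path on $X(0)=X(\tau)=u$. By the Gaussian regression formula, it converges in law in $C^1[0,1]$, as $\delta\to0$, to the corresponding conditioned path at $\tau_*$. The limit does not depend on $\theta$. It has full support in the space above, being the image of a law of full support under a continuous affine surjection. It therefore gives positive probability to $\mathcal O$. By Fatou's lemma, the left side of Eq.~(\ref{basic1}) stays above a positive constant as $\delta\to0$.

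\medskip\noindent{\bf The other pairs.} The pairs on the right side have $t_i<\delta$ and $t_j>\tau-\delta$. For an interior index $j$, put $A_j=X[t_{j-1},t_j]$ and $B_j=X[t_{j-1},t_j,t_{j+1}]$. The variance of $B_j$ is bounded, by A1. Given $X(t_j)=u$, the condition $e_{j-1}=e_{j+1}$ forces the slopes on the two sides of $t_j$ to have opposite signs. Hence $|A_j|\le2\epsilon|B_j|$. The same applies to an interior index $i$.

For small $\delta$ and $\epsilon$, the covariance of $(X(t_i),A_i,X(t_j),A_j)$ is uniformly close to that of the vector (\ref{four}), where we omit the slope at an end point. By A2 and A3, $\bar H_{ij}\le K\epsilon$ if one index is interior, and $\bar H_{ij}\le K\epsilon^2$ if both are. There are at most $2\delta/\epsilon$ pairs of the first kind and $(\delta/\epsilon)^2$ of the second. The right side of Eq.~(\ref{basic1}) is thus $O(\delta)$, a contradiction. We conclude that $\tau_*=0$ or $\tau_*\ge T$.

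\subsection{The ISI distribution for small $\tau$: ON-OFF neurons}
\label{sec:onoff}

Assume the hypotheses of Theorem~\ref{th2}, and suppose that $\tau_*=0$. If both drives had $\lambda_4=\lambda_2^2$, both correlation functions would equal $\cos(\sqrt{\lambda_2}\,t)$. Hence $\lambda_4>\lambda_2^2$ for $0<\theta<1$, and $(X,X',X'')(0)$ is non-degenerate. By A1, any three samples in a short window are non-degenerate at $\theta=1/2$, and therefore at every $0<\theta<1$. So Eq.~(\ref{basic}) applies for small $\tau$.

The second moments agree, so $\Delta C(t)=O(t^4)$. Maximizing $|\Delta C(t)|/t^3$ over short windows, we find arbitrarily small $\tau$ with $\Delta C(\tau)\ne0$ and $|\Delta C(t)|\le(t/\tau)^3|\Delta C(\tau)|$ on $[0,\tau]$. For these values,
\begin{equation}
\label{basic2}
\liminf_n\bar H_{0n}\ \le\ \limsup_n\ {\sum_{i<j}}'\Big(\frac{t_j-t_i}{\tau}\Big)^3\bar H_{ij}.
\end{equation}
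We show that the left side is at least a constant times $1/\tau$, and that the right side is $o(1/\tau)$. It suffices to treat $\Psi_+$. The coefficients of $\Psi_-$ are also non-negative, and follow by changing the signs of $X$ and $u$.

\medskip\noindent{\bf The two ends.} Given $X(0)=X(\tau)=u$, we have $X(t)-u=t(t-\tau)X[0,t,\tau]$. By A1,
\[
\sup_{0\le t\le\tau}\big|X[0,t,\tau]-\tfrac12X''(0)\big|\le\frac1\tau\int_0^\tau|X''(t)-X''(0)|\,\dd t .
\]
The conditioning can be written as $(X(0),X[0,\tau])=(u,0)$, at the cost of a factor $1/\tau$ in the density. By A2, the bound above tends to zero in conditional mean. Therefore
\[
\liminf_{\tau\to0}\ \inf_n\ \tau H_{0n}\ \ge\ \big\langle\ind\{X''(0)<0\}\mid X(0)=u,\ X'(0)=0\big\rangle>0
\]
for each $0<\theta<1$. Fatou's lemma in $\theta$ gives the bound on the left side of Eq.~(\ref{basic2}).

\medskip\noindent{\bf The other pairs.} We identify these pairs with the edges of a convex hull. Regression on $\xi=X(0)$ and $\eta=X'(0)$ gives
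\[
X(t)=C_\theta(t)\,\xi-\frac{C_\theta'(t)}{\lambda_2}\,\eta+Y(t),
\]
with $Y$ independent of $(\xi,\eta)$. Define
\[
x(t)=-\frac{C_\theta'(t)}{\lambda_2C_\theta(t)},\qquad W(t)=\frac{Y(t)-u}{C_\theta(t)} ,
\]
so that $X(t)-u=C_\theta(t)\,[\xi+\eta\,x(t)+W(t)]$. In a short window, $C_\theta\ge1/2$ and $1/2\le x'\le2$, uniformly in $\theta$.

Given $Y$, the equations $X(t_i)=X(t_j)=u$ determine $(\xi,\eta)$, with a Jacobian of at least $(t_j-t_i)/8$. Consider the points $(x(t_k),W(t_k))$ in the plane. All other samples exceed $u$ exactly when all other points lie strictly above the line through points $i$ and $j$. In that case we call $(i,j)$ an edge; it is an edge of the lower convex hull. Since $(\xi,\eta)$ has a bounded density,
\[
H_{ij}\le K\,\frac{{\rm P}_\theta\big((i,j)\text{ is an edge}\big)}{t_j-t_i}.
\]
Edges do not overlap, so their durations $t_j-t_i$ add up to at most $\tau$. Let $L\le\tau$ be the longest duration of an edge other than $(0,n)$, with $L=0$ if there is none. Then
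\begin{equation}
\label{hull}
{\sum_{i<j}}'\Big(\frac{t_j-t_i}{\tau}\Big)^3H_{ij}\ \le\ \frac K\tau\ \E_\theta\Big[\frac L\tau\Big],
\end{equation}
with $K$ independent of $\theta$, $n$ and $\tau$.

It remains to show that $L/\tau$ is small. Regard $W$ as a function of $x$. Its second derivative $W_{xx}$ is mean-square continuous, and its value at the origin is
\[
w=X''(0)+\lambda_2X(0)-\lambda_2u .
\]
The variance of $w$ is $\lambda_4-\lambda_2^2>0$, so $w\ne0$ almost surely. The variable $D=\int_0^{x(\tau)}|W_{xx}-w|\,\dd x$ has mean $o(\tau)$. By A1, a second divided difference of $W$ whose nodes span a length $\ell$ lies within $D/\ell$ of $w/2$.

Let $(i,j)\ne(0,n)$ be an edge with $j>i+1$. There is a grid point between $i$ and $j$, and another one outside them. Both lie above the line of the edge. Together with $i$ and $j$, the first gives a negative second divided difference, and the second gives a positive one. One of these differs from $w/2$ by more than $|w|/2$, and both have $\ell\ge(t_j-t_i)/2$. Hence $t_j-t_i\le4D/|w|$, and
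\[
\frac L\tau\ \le\ \frac1n+\min\Big(1,\frac{4D}{\tau|w|}\Big).
\]
The last term tends to zero in probability as $\tau\to0$, for each $0<\theta<1$. By Eq.~(\ref{hull}) and dominated convergence, the right side of Eq.~(\ref{basic2}) is $o(1/\tau)$. This excludes $\tau_*=0$ and, with Section~\ref{sec:large}, proves Theorem~\ref{th2}. \qed

\subsection{The ISI distribution for small $\tau$: ON neurons}
\label{sec:on}

Assume the hypotheses of Theorem~\ref{th3} with (a), and suppose that $\tau_*=0$. Here the other pairs contribute at the same order as the two ends, so we must keep track of constants.

No non-zero polynomial of degree at most three vanishes on the support of either spectral measure. Hence $(X,X',X'',X''')(0)$ is non-degenerate, uniformly in $0\le\theta\le1$, and Eq.~(\ref{basic}) applies for small $\tau$. Define
\begin{equation}
\label{kappa}
J=\big(X(0),X'(0),\tfrac12X''(0)\big),\qquad c=\tfrac16X'''(0),\qquad \kappa_\theta=\langle c_+\mid J=(u,0,0)\rangle,
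\end{equation}
where $c_+=\max(c,0)$, and put $\kappa=\int_0^1\kappa_\theta\,\dd\theta>0$. Below, $o(1)$ refers to $\tau\to0$. By A1, every third divided difference with nodes in $[0,\tau]$ equals $c+o(1)$ in mean square, uniformly in the nodes and in $\theta$.

Since $\lambda_2$ and $\lambda_4$ agree, $\Delta C(t)=O(t^6)$. Maximizing $|\Delta C(t)|/t^5$ as before, we find arbitrarily small $\tau$ for which
\begin{equation}
\label{basic3}
\liminf_n\bar H_{0n}\ \le\ \limsup_n\ {\sum_{i<j}}'\Big(\frac{t_j-t_i}{\tau}\Big)^5\bar H_{ij}.
\end{equation}
The $O(n)$ pairs with $j-i\le2$ have $\bar H_{ij}\le K/\epsilon$, and disappear as $n\to\infty$. For the remaining pairs $|\nabla_i\nabla_j\Psi_\uparrow|\le1$, because $\Psi_\uparrow$ is a product of indicators, none of which involves both indices.

Given $X(t_i)=X(t_j)=u$, we factorize
\[
X(x)-u=(x-t_i)(x-t_j)\,Q(x),\qquad Q(x)=X[t_i,t_j,x].
\]
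The function $Q$ is continuously differentiable, with $Q'(x)=X[t_i,t_j,x,x]$. For an interior index $j$, the condition $e_{j-1}=e_{j+1}$ says that $Q$ has opposite signs at the ends of $I_j=[t_{j-1},t_{j+1}]$. In that event,
\begin{equation}
\label{kac}
1\le\liminf_{\zeta\to0}\frac1{2\zeta}\int_{I_j}\ind\{|Q(x)|<\zeta\}\,|Q'(x)|\,\dd x .
\end{equation}
The same holds for an interior index $i$.

\medskip\noindent{\bf Two interior points.} Put $d=t_j-t_i\ge3\epsilon$. Equation~(\ref{kac}), Fatou's lemma and A2 give
\[
|H_{ij}|\le\int_{I_i}\!\int_{I_j}\big\langle|Q'(x)Q'(y)|\ \big|\ X(t_i)=X(t_j)=u,\ Q(x)=Q(y)=0\big\rangle\,\dd y\,\dd x .
\]
We rewrite the conditioning as
\[
\big(X(t_i),\,X[t_i,t_j],\,X[t_i,t_j,x],\,X[t_i,t_j,x,y]\big)=(u,0,0,0),
\]
which introduces a factor $1/(d\,|x-y|)\le3/d^2$. This vector is close to $(J,c)$, and so is uniformly non-degenerate. Both $Q'(x)$ and $Q'(y)$ differ from its last component by $o(1)$ in mean square. By A2, uniformly in $i$ and $j$,
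\begin{equation}
\label{int}
\bar H_{ij}\le o(1)\,\epsilon^2/d^2 .
\end{equation}
These pairs contribute $o(1)$ to the right side of Eq.~(\ref{basic3}).

\medskip\noindent{\bf One end and one interior point.} For a pair $(0,j)$, the difference $\nabla_0\Psi_\uparrow$ vanishes unless $e_1=+$, that is, unless $Q(\epsilon)<0$. Therefore
\[
|H_{0j}|\le\int_{I_j}\big\langle|Q'(x)|\,\ind\{Q(\epsilon)<0\}\ \big|\ X(0)=X(t_j)=u,\ Q(x)=0\big\rangle\,\dd x .
\]
Here $x>\epsilon$. Given $Q(x)=0$, the inequality $Q(\epsilon)<0$ means $X[0,t_j,\epsilon,x]>0$. The conditioning becomes $(X(0),X[0,t_j],X[0,t_j,x])=(u,0,0)$, with a factor $1/t_j$. By A2, the remaining bracket tends to $\kappa_\theta$, uniformly in $j$, $x$ and $\theta$. Thus
\begin{equation}
\label{edge}
\bar H_{0j}\le[\kappa+o(1)]\,2\epsilon/t_j .
\end{equation}
For a pair $(i,n)$ we need $e_{n-1}=-$, that is, $Q(\tau-\epsilon)>0$. Given $Q(x)=0$ with $x\in I_i$, this means $X[t_i,\tau,x,\tau-\epsilon]>0$. So Eq.~(\ref{edge}) also holds for $\bar H_{in}$, with $\tau-t_i$ in place of $t_j$. The two families together contribute at most
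\[
4\,[\kappa+o(1)]\int_0^\tau\Big(\frac t\tau\Big)^5\frac{\dd t}{t}=\frac45\,\kappa+o(1)
\]
to the right side of Eq.~(\ref{basic3}).

\medskip\noindent{\bf The two ends.} Now $Q(x)=X[0,\tau,x]$. If $Q'>0$ on $[0,\tau]$ and $Q(0)<0<Q(\tau)$, the interior signs read $+\cdots+-\cdots-$ for all large $n$. This happens when $Q(0)=-\tau b$ with $0<b<\min Q'$. Integrating over $b$, the factor $\tau$ from this substitution cancels the factor $1/\tau$ from the density of $(X(0),X(\tau))$. We obtain
\[
\liminf_n|H_{0n}|\ \ge\int_0^\infty\big\langle\ind\{\min Q'>b\}\ \big|\ \big(X(0),X[0,\tau],Q(0)\big)=(u,0,-\tau b)\big\rangle\,\dd b .
\]
By A1, $\max|Q'-c|\le(2\tau)^{-1}\int_0^\tau|X'''(t)-X'''(0)|\,\dd t$. By A2 this tends to zero in conditional mean, for each $b$. Fatou's lemma in $b$ and $\theta$ shows that the left side of Eq.~(\ref{basic3}) is at least $\kappa-o(1)$.

Equation~(\ref{basic3}) would thus require $\kappa\le\frac45\kappa+o(1)$. This excludes $\tau_*=0$ and, with Section~\ref{sec:large}, proves Theorem~\ref{th3} under (a).

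\subsection{ON neurons with two different thresholds}
\label{sec:two}

It remains to recover $\lambda_4$ from the shortest intervals. We work with one drive, and we keep the notation of Eq.~(\ref{kappa}). If $U$ is the number of upward crossings in $[0,\tau]$, then $v(\tau)-1+\nu\tau=\E(U-1)_+$. We claim that
\begin{equation}
\label{six}
\lim_{\tau\to0}\frac{v(\tau)-1+\nu\tau}{\tau^6}=\frac{\beta(u)}{180},\qquad \beta(u)=\langle c_+^3\mid J=(u,0,0)\rangle>0 .
\end{equation}
Expansions of this type go back to \citet{longuet1962}. We include a proof that uses only $\lambda_6<\infty$.

For the upper bound, note that $(U-1)_+\le U(U-1)/2$. Rice's formula for the second factorial moment \citep{cramer1967} gives
\[
\tfrac12\E[U(U-1)]=\int_0^\tau(\tau-t)\,\big\langle X'(0)_+X'(t)_+\mid X(0)=X(t)=u\big\rangle\,\dd t .
\]
Under this conditioning, $X'(0)=-tQ(0)$ and $X'(t)=tQ(t)$, with $Q(x)=X[0,t,x]$. Substituting $Q(0)=-tb$ turns the bracket into
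\[
t^4\int_0^\infty b\,\big\langle(X[0,0,t,t]-b)_+\ \big|\ \big(X(0),X[0,t],Q(0)\big)=(u,0,-tb)\big\rangle\,\dd b .
\]
The conditional mean of $X[0,0,t,t]$ is at most $K(1+tb)$, and its variance is bounded. Dominated convergence therefore applies, and the expression equals $t^4[\beta(u)/6+o(1)]$. Integrating in $t$ gives the upper bound.

For the lower bound, condition on $J=(u+\tau^3a_0,\tau^2a_1,\tau a_2)$. The Jacobian of this substitution is $\tau^6$. As $\tau\to0$, the finite-dimensional distributions of $[X(\tau x)-u]/\tau^3$ converge to those of $a_0+a_1x+a_2x^2+cx^3$, with $c$ conditioned on $J=(u,0,0)$. If $c>0$ and this cubic has three distinct roots in $(0,1)$, it takes the signs $-+-+$ at four rational points. The same signs for the rescaled path force $U\ge2$. For given $c>0$, the coefficients $(a_0,a_1,a_2)$ of such cubics fill a volume
\[
c^3\int_{0<x<y<z<1}(y-x)(z-y)(z-x)\,\dd x\,\dd y\,\dd z=\frac{c^3}{180}.
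\]
Fatou's lemma gives $\liminf\tau^{-6}{\rm P}(U\ge2)\ge\beta(u)/180$, which proves Eq.~(\ref{six}).

The pair $(X,X'')(0)$ is independent of $(X',X''')(0)$. Hence $\beta(u)$ depends on $u$ only through the density of the first pair at $(u,0)$, and
\begin{equation}
\frac{\beta(u)}{\beta(u')}=\exp\Big[-\frac{u^2-u'^2}{2}\ \frac{\lambda_4}{\lambda_4-\lambda_2^2}\Big].
\end{equation}
Under (b), the left side is the same for both drives, and so is $\lambda_2$. Hence $\lambda_4$ is the same. This completes the proof of Theorem~\ref{th3}. \qed

\section{Examples}

\subsection{Receptive fields}

Let the stimulus have a known spectral density $S$ that is positive on some interval. Let $h_1$ be integrable, with finite memory. Suppose that $g$ is known, satisfies the hypotheses of Theorem~\ref{th1}, and is not a single step. The ISI distribution then determines
\[
\sigma^2\mu(\dd\omega)=|\hat h_1(\omega)|^2S(\omega)\,\dd\omega .
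\]
Since $|\hat h_1|^2$ is analytic, it is determined at every frequency. In particular, the ISI distribution fixes the magnitude of the area under the filter and, when that area vanishes, the magnitude of its first moment. These are the gains with which monophasic and balanced biphasic cells follow a slow stimulus or its derivative \citep{urdapilleta2009}. The polarity and the delay cannot be recovered from any statistic of the spikes alone, because the law of the drive depends on $h_1$ only through $|\hat h_1|$.

\subsection{The Ornstein-Uhlenbeck process}

Some knowledge of the activation curve is necessary. Let $X$ be an Ornstein-Uhlenbeck process with generator $\mathcal L$, and let $G$ be bounded. The operator $G-\mathcal L$ is self-adjoint and non-negative in the Gaussian $L^2$ space. The Feynman-Kac formula and the spectral theorem give
\[
v(\tau)=\big(1,{\rm e}^{-\tau(G-\mathcal L)}1\big)=\int_{[0,\infty)}{\rm e}^{-r\tau}\,\pi(\dd r)
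\]
for some probability measure $\pi$. The same $v$ is produced by a frozen drive, $C\equiv1$, acting through the non-decreasing curve that maps the normal distribution to $\pi$. Thus an exact mixture of exponentials is no evidence that the stimulus is slow.

\subsection{Excursion sets of Gaussian fields}

Consider a stationary Gaussian field in any dimension, with zero mean and unit variance, that is twice differentiable in mean square. The lineal-path function of the set $\{X>u\}$ gives the probability that a segment of given length and direction lies inside it. Its value at zero length fixes $u$. Theorem~\ref{th2}, applied along each line on which the field is not constant, shows that it also fixes the correlation function, and therefore the law of the random set.

\section{Conclusions}

For Poisson neurons with a known activation curve as in Theorem~\ref{th1}, and for ON-OFF threshold neurons with a known level and $\lambda_4<\infty$, the firing rate and the ISI distribution determine the correlation function of a Gaussian drive. They consequently determine the law of the spike train, including its serial interval correlations, its Fano factor and its power spectrum. Within these families the ISI histogram identifies the process, as it does among renewal processes, although the intervals are dependent. For ON threshold neurons, under the hypotheses of Theorem~\ref{th3}, at most one number is missing.

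These results are compatible with the quasi-static picture. When the stimulus is slow, its correlations change little over a typical interval, and their effect on the bulk of the histogram is small. Our theorems concern exact distributions. The lower constant in Eq.~(\ref{stab}) decreases very rapidly with $MT$, so it gives little practical assurance at lags of many mean intervals. For threshold neurons we have proved uniqueness, but no stability estimate.

Two cases remain open. The first concerns drives with $\lambda_2<\infty$ and $\lambda_4=\infty$, whose crossings still have a finite rate. The second is whether conditions (a) and (b) can be removed from Theorem~\ref{th3}. Our argument cannot remove them. Without (a), $\Delta C$ may be of order $t^4$, and the factor $4/5$ of Section~\ref{sec:on} becomes exactly $1$.

\section{Appendix}

\noindent{\bf A1. Divided differences.} Let $y^{(k-1)}$ be absolutely continuous, and let the nodes $x_0,\dots,x_k$ span an interval $I$ of length $\ell>0$. Then $k!\,y[x_0,\dots,x_k]$ is the average of $y^{(k)}$ against a B-spline, which is a probability density on $I$ bounded by $k/\ell$ \citep{deboor2001}. For any number $z$, it follows that
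\[
\Big|y[x_0,\dots,x_k]-\frac z{k!}\Big|\le\frac1{(k-1)!\,\ell}\int_I|y^{(k)}(x)-z|\,\dd x .
\]
If $\lambda_{2k}<\infty$, this applies to the paths of $X$, and $X^{(k)}$ is mean-square continuous. The averaging formula shows that $X[x_0,\dots,x_k]$ has variance at most $\lambda_{2k}/k!^2$, and that it tends to $X^{(k)}(t)/k!$ in mean square when all the nodes tend to $t$. The convergence is uniform in $\theta$, since variances are linear in $\theta$. The use of divided differences to handle nearby zeros goes back at least to \citet{cuzick1975}.

\medskip\noindent{\bf A2. Gaussian regression.} Let $(V,Z)$ be a centered Gaussian vector, with $V$ non-degenerate. Given $V=a$, the vector $Z$ is Gaussian with mean $\Sigma_{ZV}\Sigma_{VV}^{-1}a$ and covariance $\Sigma_{ZZ}-\Sigma_{ZV}\Sigma_{VV}^{-1}\Sigma_{VZ}$. We use three consequences. If $a$ and $\Sigma_{VV}^{-1}$ stay bounded, then $\E[\|Z\|^2\mid V=a]\le K\,\E\|Z\|^2$. The bracket $\langle\varphi(Z)\mid V=a\rangle$ is continuous in $a$ and in the joint covariance, provided that $\varphi$ has polynomial growth and is almost surely continuous under the limiting conditional law. Finally, for an invertible matrix $N$,
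\[
\langle\,\cdot\mid NV=Na\rangle=|\det N|^{-1}\langle\,\cdot\mid V=a\rangle .
\]

\medskip\noindent{\bf A3. Small slopes.} Let $A$ and $B$ be jointly Gaussian vectors in $k$ dimensions, with bounded means and covariances, and let $A$ be uniformly non-degenerate. Then, for small $\epsilon$,
\[
{\rm P}\big(|A_l|\le2\epsilon|B_l| \text{ for all } l\big)\le K\epsilon^k .
\]
Indeed, write $B=NA+B'$, with $N$ bounded and $B'$ independent of $A$. For small $\epsilon$ the event implies $\|A\|\le4\epsilon\|B'\|$. Since $A$ has a bounded density, this has probability at most $K\epsilon^k\,\E\|B'\|^k$.

\medskip\noindent{\bf A4. Interpolation for functions of signs.} A function of the signs is a linear combination of indicators of orthants. For non-degenerate covariance matrices, Eq.~(\ref{plackett}) is therefore the identity of \citet{plackett1954}. Suppose only that any three samples are non-degenerate for $0<\theta<1$. Replace the covariance matrix $\Sigma_\theta$ of the samples by $(1-\zeta)\Sigma_\theta+\zeta\,{\rm Id}$, integrate the identity over a compact subinterval of $0<\theta<1$, and let $\zeta\to0$. Given two samples, a third one equals $u$ with probability zero, so the coefficients converge boundedly by A2. The subinterval can then be enlarged to $[0,1]$. This is legitimate because $\E_\theta\Psi$ is continuous in $\theta$, and each integrand is bounded by $K|\Delta C|\,(1-C_\theta^2)^{-1/2}$, whose integral over $\theta$ is at most $K\pi$.

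\end{document}
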